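# Hidden Triggers: Limits on the Uniform Stability of Black-Box Adversarial Training with Inexact Attacks or Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

On convex Lipschitz adversarial losses with $n$ samples, Smoothed-SGDmax reaches training loss $1/s$ with uniform stability $O(s/n)$. Its analysis uses exact attacks and an inner loop of $n^2$ sequential steps. We determine how far these two requirements can be relaxed. Consider any randomized algorithm that sees the data only through losses and gradients at the output of a fixed, deterministic, $\delta$-suboptimal attack, and makes $Q$ queries in $N$ parallel rounds. For $100\le s\le n$, in dimension polynomial in $n$ and $\log Q$, we prove that training loss $1/s$ forces worst-case uniform stability

$$\Omega\left(\frac sn+\frac{\min\{1,s^2/n\}}{\log(nQ)}\min\Big\{1,\ \sqrt{\delta s}+\frac{s}{\sqrt N}\Big\}\right).$$

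An algorithm with at most $n$ queries per round matches this up to the logarithm whenever $\delta\le 1/(8s)$ and $N\ge64s^2$. At $s=\sqrt n$, an attack error of order $n^{-1/2}$ raises the cost of optimal stability from $O(n^2)$ to $e^{\Omega(\sqrt n)}$ queries. Even with exact attacks, an algorithm with polynomially many queries then needs $\Omega(n^2/\log^2n)$ rounds. The lower bound for inexact attacks also holds for PGD without a random start on smooth losses. These bounds concern uniform stability, not the generalization gap itself.

## 1 Introduction

Adversarially trained networks often overfit: their robust test error turns upward while their training error keeps falling [17]. Uniform stability [6, 11] offers one account of this. For SGD on a convex adversarial loss (SGDmax), the known stability bound at training loss of order $1/s$ is $O(L_z\epsilon s+s/n)$ [19, 22]. Here $\epsilon$ is the attack radius, and $L_z$ measures how quickly the gradient of the standard loss varies with the input. The first term is a floor, since more data does not reduce it.

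Xiao, Zhang, Luo and Ozdaglar [20] removed the floor by descending the Moreau envelope of the empirical risk. Their algorithm, Smoothed-SGDmax, has stability $O(s/n)$. The proof needs exact subgradients of the adversarial loss, and it solves each inner problem with $n^2$ sequential steps. Their experiments instead use ten steps of projected gradient descent (PGD), which need not find the best attack. We therefore ask:

*Can an efficient algorithm keep stability $O(s/n)$ when the attack is approximate, or when the inner loop is parallelized?*

We locate both thresholds up to logarithmic factors, for black-box first-order algorithms in high dimension. At the statistically natural choice $s=\sqrt n$, the attack error must be about $n^{-3/2}$ or smaller, and about $n^2$ sequential rounds are needed. Missing either threshold by a power of $n$ costs $\exp(n^{\Omega(1)})$ queries. Table 1 summarizes the bounds.

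**Table 1:** Uniform stability at training loss of order $1/s$, for $\sqrt n\le s\le n$. Here $\Gamma=\sqrt{\delta s}+s/\sqrt N$. The third row assumes $\delta\le1/(8s)$ and $N\ge64s^2$, and the fourth assumes $L_z\epsilon\le1/s$.

| Setting | Upper bound | Lower bound for all algorithms with $Q$ queries |
|---|---|---|
| SGDmax | $O(L_z\epsilon s+s/n)$ [19] | |
| Exact attack, inner loop of length $n^2$ | $O(s/n)$ [20] | $\Omega(s/n)$ |
| Attack error $\delta$, $N$ rounds | $O(\Gamma+s/n)$ (Thm. 2.2) | $\Omega(\Gamma/\log(nQ)+s/n)$ (Thm. 2.1) |
| PGD attack, smooth standard loss | $O(L_z\epsilon s+s/n)$ [19] | $\Omega(L_z\epsilon s/\log(nQ)+s/n)$ (Thm. 3.1) |

The difficulty is that the attack has no memory and does not know the dataset. The algorithm may subsample, average, or find and discard the examples that influence the answers. We plant a few *triggers* that are indistinguishable from ordinary examples. A query reveals the direction of the optimum only if it combines many examples or reuses an earlier answer of this kind. With high probability, every such combination contains a trigger, and the attack then adds a fixed bias to the revealed direction. The answers do not depend on which triggers were used, so the algorithm cannot locate them.

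Appendix B discusses earlier work and credits the techniques that we borrow.

## 2 Main Results

Appendix C recalls the optimization gap $\mathcal E_{opt}$ and uniform stability. Throughout, $W$ is the Euclidean unit ball of $\mathbb R^d$, every loss $h(\cdot;z)$ is convex and 1-Lipschitz on $W$, and $c,C$ are positive universal constants.

### 2.1 Attack Oracles

Let $h(w;z)=\max_{\|z'-z\|\le\epsilon}g(w;z')$, with $g$ convex and 1-Lipschitz in $w$. Suppose an attack returns a feasible $z'$ with $g(w;z')\ge h(w;z)-\delta$. Then the value and gradient of $g(\cdot;z')$ at $w$ satisfy the following definition.

**Definition 2.1.** A *$\delta$-attack oracle* is a deterministic map $(w,z)\mapsto(y,G)$ such that $\|G\|\le1$,

$$y\ge h(w;z)-\delta,\qquad\text{and}\qquad h(u;z)\ge y+\langle G,u-w\rangle\quad\text{for all }u\in W.$$

A *$\delta$-instance* is a sample space and a loss together with such an oracle.

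An *$(N,Q)$-algorithm* is a randomized procedure with $N$ rounds. In each round it submits a batch of pairs $(w,i)\in W\times[n]$ and receives the answers at $(w,z_i)$. It makes at most $Q$ queries in total, has no other access to the instance or the data, and outputs a point of $W$. Its computation is unrestricted.

The algorithm *has training loss $1/s$* on an instance if $\mathcal E_{opt}\le1/s$ for every data distribution.

### 2.2 Lower Bound

Write $\Gamma=\sqrt{\delta s}+s/\sqrt N$.

**Theorem 2.1 (Stability floor).** *Let $100\le s\le n$, $\delta\ge0$ and $d\ge Cn^{26}\log(nQ)$. Suppose an $(N,Q)$-algorithm has training loss $1/s$ and is $\gamma$-uniformly stable on every $\delta$-instance in dimension $d$. Then*

$$\gamma\ \ge\ c\left(\frac sn+\min\Big\{1,\frac{s^2}{n}\Big\}\frac{\min\{1,\Gamma\}}{\log(nQ)}\right).\tag{2.1}$$

The theorem includes exact attacks ($\delta=0$) and fully adaptive algorithms ($N=Q$). It allows $Q$ to be much larger than $d$. We have not optimized the exponent in the dimension.

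### 2.3 Upper Bounds

**Theorem 2.2 (Matching algorithm).** *Let $s\ge1$, $\delta\le1/(8s)$ and $N\ge64s^2$. In every dimension there is an $(N,nN)$-algorithm whose expected optimization error is at most $1/s$ on every dataset of every $\delta$-instance, and whose uniform stability is at most*

$$C\left(\frac sn+\min\Big\{1,\frac{s^2}{n}\Big\}\,\Gamma\right).\tag{2.2}$$

*For $s\ge\sqrt n$ it uses at most one query per round.*

For $s\ge\sqrt n$, the algorithm is one inner loop of Smoothed-SGDmax with iterate averaging. In that range, no method with polynomially many queries improves on this inner loop by more than a factor $O(\log n)$.

Some dependence on $Q$ in (2.1) is necessary, because very large query budgets do lower the floor.

**Theorem 2.3 (Stability from many queries).** *Under the assumptions of Thm. 2.2, let $k$ be an integer with $1\le k\le n/(8s)$. There is a deterministic $(N,n^{k+2}N)$-algorithm with optimization error at most $1/s$ on every dataset and uniform stability at most $5/\sqrt k$.*

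**Interpretation at the statistical scale.** Let $s=\sqrt n\ge100$. By Thm. 2.1, stability $O(1/\sqrt n)$ requires

$$\log(nQ)=\Omega\Big(\min\big\{\sqrt n,\ \sqrt\delta\,n^{3/4}+n/\sqrt N\big\}\Big).\tag{2.3}$$

A polynomial query budget therefore forces $\delta=O(n^{-3/2}\log^2n)$ and $N=\Omega(n^2/\log^2n)$. By Thm. 2.2, $\delta=n^{-3/2}$ and $N=Q=n^2$ suffice.

In contrast, one-pass SGD has excess population risk $O(1/\sqrt n)$ with $\delta=n^{-1/2}$ and $N=Q=n$. With that attack error, or with that number of rounds, optimal stability costs $e^{\Omega(\sqrt n)}$ queries.

## 3 An Example with PGD

The inexact oracle can be a standard attack. We use the step size and step count from the experiments of [20], without a random start. For a scalar input, PGD [15] sets $z^0=z$ and

$$z^{t+1}=\operatorname{clip}_{[z-\epsilon,z+\epsilon]}\Big(z^t+\frac\epsilon4\operatorname{sign}\partial_zg(w;z^t)\Big),$$

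with the convention $\operatorname{sign}(0)=-1$. The PGD oracle returns $g(w;z^{10})$ and $\nabla_wg(w;z^{10})$.

**Theorem 3.1.** *Let $100\le s\le n$, $0<L_z\epsilon\le1/s$ and $d\ge Cn^{26}\log(nQ)$. Consider the standard losses $g$ with the following properties:*

1. *$g$ is convex, 1-Lipschitz and $(C/s)$-gradient Lipschitz in $w$.*
2. *$\nabla_wg$ is $L_z$-Lipschitz in the input.*
3. *PGD is at most $(L_z\epsilon)^2s$-suboptimal at every $w$ and every example.*

*Suppose an algorithm makes $Q$ queries to the PGD oracle, in any number of rounds. If it has training loss $1/s$ and is $\gamma$-uniformly stable for all these losses, then*

$$\gamma\ge c\left(\frac sn+\min\Big\{1,\frac{s^2}n\Big\}\frac{L_z\epsilon s}{\log(nQ)}\right).$$

SGDmax with $T$ steps of size $\alpha$ corresponds to $s\asymp T\alpha$. For $s\ge\sqrt n$, the second term is therefore, up to the logarithm, the floor $L_z\epsilon T\alpha$ of [20, Thm. D.2]. Smoothing removes this floor when attacks are exact. With this PGD oracle, no algorithm with polynomially many queries reduces it by more than a logarithmic factor in the worst case.

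## 4 Conclusion

Attack accuracy and sequential depth both limit the uniform stability of black-box adversarial training in high dimension. For polynomial query budgets, our bounds identify the limit up to one logarithmic factor.

The exact power of the logarithm remains open. For $s=\sqrt n$, $\delta=1/(8s)$, $N=64n$ and $n^5\le Q\le e^{\sqrt n}$, Thms. 2.1 and 2.3 place the optimal stability between $c/\log Q$ and $C\sqrt{\log n/\log Q}$. Our lower bounds do not cover algorithms that can replace the given attack with another one.

## A Proof of Theorems

### A.1 The Hard Instances

Fix $100\le s\le n$ and set

$$\kappa=\frac{20}s,\qquad m=\Big\lfloor\min\Big\{\frac n{100},\frac{s^2}{10^4}\Big\}\Big\rfloor\ge1,\qquad\sigma=\frac1{100n},\qquad\tau=n^{-11}.$$

We use two families of instances.

- **Family I (inexact):** $\ell=1$, $\omega=0$, and $\zeta\in(0,1/10]$ is a parameter.
- **Family E (exact):** $\ell=N$, $\zeta=\min\{\sqrt N,s/100\}$, and $\omega=3\zeta\tau$.

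Put $\Delta=\zeta/\sqrt\ell$. In both families, $\Delta\le1$ and $\zeta\le s/100$.

The sample space consists of the pairs $z=(j,\theta)\in[n^2]\times\{0,1\}$ and one further point $z_*$. Pairs with $\theta=1$ are the triggers. Let $\mathbb R^D$ have an orthonormal basis consisting of $\mu,v,\xi_1,\dots,\xi_\ell$ and one vector $e_z$ for each pair. Let $P$ be the orthogonal projector onto the span of all $\xi_r$ and all trigger vectors $e_{(j,1)}$. Define

$$a_z=\mu+\sqrt m\,e_z,\qquad b_r=\mu-v+\zeta\xi_r,\qquad\bar\xi=\ell^{-1/2}\sum_{r\le\ell}\xi_r.$$

An instance is indexed by an isometric embedding $U:\mathbb R^D\to\mathbb R^d$. For $w\in W$ we write $x=U^\top w$, $x_\mu=\langle\mu,x\rangle$ and $x_v=\langle v,x\rangle$.

Let $\varphi(t)=\max_{0\le\lambda\le1}(\lambda t-\lambda^2/100)$. It is nondecreasing and 1-Lipschitz, its derivative is 50-Lipschitz, and $\varphi(t)\ge t-0.01$. Both $\varphi$ and $\varphi'$ vanish on $(-\infty,0]$.

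Let $\chi$ be the odd function whose derivative equals 1 on $[0,2]$, decreases linearly to 0 on $[2,6]$, and vanishes afterwards. Then $|\chi(t)|\le\min\{|t|,4\}$, and $\chi'$ is $\frac14$-Lipschitz.

Define $\pi$, $\psi$ and a label $J\in\{0,1\}$ as follows.

| | $\pi(x)$ | $\psi(x)$ | $J(x)=1$ if and only if |
|---|---|---|---|
| Family I | $0$ | $\zeta^2\chi(\langle\xi_1,x\rangle/\zeta)$ | $\lVert Px\rVert>\tau$ |
| Family E | $\frac18(\lVert Px\rVert-\tau)_+^2$ | $\max_{r\le\ell}(\zeta\langle\xi_r,x\rangle-\omega r)$ | $\psi(x)>-\pi(x)$ |

Set

$$\Psi_0=x_\mu-x_v-\tfrac14-\pi(x),\qquad\Psi_1=x_\mu-x_v-\tfrac14+\psi(x).$$

For a pair $z$, let

$$h_i(w;z)=\kappa\Big[\tfrac18\|w\|^2-\langle a_z,x\rangle+\varphi(\Psi_i)\Big]\quad(i=0,1),\qquad h=\max\{h_0,h_1\}.\tag{A.1}$$

The oracle returns the value and gradient of $h_{J(x)}$. In Family E it differentiates $\psi$ along the smallest maximizing index. Finally, $h(w;z_*)=-\langle\bar\xi,x\rangle$, with its exact oracle.

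**Lemma A.1.** *Family I consists of $(80\zeta^2/s)$-instances, and Family E consists of $0$-instances.*

*Proof.* The function $\pi$ has a $\frac14$-Lipschitz gradient: in Family E it is one eighth of the squared distance to a convex set. The function $\psi$ is either convex or has a $\frac14$-Lipschitz gradient. Hence $\frac18\|w\|^2+\lambda\Psi_i$ is convex in $w$ for each $\lambda\in[0,1]$. The formula for $\varphi$ then shows that $h_i$ is convex.

On $W$, the subgradients of $h_i$ have norm at most

$$\kappa(3+\sqrt m+\zeta)\le\frac{20}s\Big(3+\frac s{50}\Big)\le1.$$

The oracle returns an affine minorant of $h_J\le h$ that is tight for $h_J$ at $w$. In Family E, $h_J(w;z)=h(w;z)$. In Family I, $|h_1-h_0|\le4\kappa\zeta^2=80\zeta^2/s$. □

Each $h(\cdot;z)$ is a maximum of finitely many smooth convex functions. Interpolating linearly between them along a scalar perturbation represents it as an adversarial loss, and represents the oracle as an attack.

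### A.2 Proof of Thm. 2.1

**Lemma A.2.** *Fix either family, with $\Delta\ge1/n$ and $d\ge Cn^{26}\log(nQ)$. If an $(N,Q)$-algorithm $A$ has training loss $1/s$ and is $\gamma$-uniformly stable for every $U$, then*

$$\gamma\ge\frac{m\Delta}{800\,n\log(100nQ)}.$$

*Proof.* Since $\zeta\le n$ and $\Delta\ge1/n$, we have $\ell\le n^4$ and $D\le2n^4$. Draw $U$ uniformly.

We first record a consequence of the dimension. Let $V\subseteq\mathbb R^D$ be a fixed subspace, and let $w\in W$ depend only on $U|_V$ and independent coins. Conditionally on these, $U$ maps each unit vector of $V^\perp$ to a uniform unit vector in a space of dimension at least $d-D$. Applying Fact C.3 to an orthonormal basis of $V^\perp$ gives

$$\Pr\{\operatorname{dist}(U^\top w,V)>\tau\}\le2D\exp\Big(-\frac{(d-D)\tau^2}{2D}\Big)\le\frac\sigma{Q+1}.\tag{A.2}$$

**Step 1: the datasets.** Let $\rho=\min\{1,40\log(100nQ)/m\}$. Let $\mathcal D$ draw $j$ uniformly from $[n^2]$ and, independently, $\theta\sim\mathrm{Bernoulli}(\rho)$.

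The $n$ sampled values of $j$ are distinct with probability at least $1/2$, and optimization error is nonnegative. We can therefore fix distinct $j_1,\dots,j_n$ with the following property. For $I\subseteq[n]$, let $S_I$ have entries $z_i=(j_i,\mathbf 1[i\in I])$. If $I$ contains each index independently with probability $\rho$, then

$$\mathbb E_{U,I,A}\big[R_{S_I}(A(S_I))-\min_WR_{S_I}\big]\le2/s=0.1\kappa.\tag{A.3}$$

**Step 2: accuracy requires the direction $v$.** The point $U(\mu+v)/\sqrt2$ has empirical risk $\kappa(\frac18-\frac1{\sqrt2})\le-0.58\kappa$.

For any $w\in W$, we have $\pi(x)\le\frac18\|w\|^2$ and

$$\Big|\frac{\sqrt m}n\sum_i\langle e_{z_i},x\rangle\Big|\le\sqrt{m/n}\le0.1.$$

Using $h\ge h_0$ and $\varphi(t)\ge t-0.01$, we obtain $R_{S_I}(w)\ge\kappa(-x_v-0.36)$. By (A.3), the point $\hat x=U^\top A(S_I)$ satisfies

$$\mathbb E\,\hat x_v\ge0.58-0.36-0.1=0.12.\tag{A.4}$$

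**Step 3: the run without triggers.** Consider an ideal run on $S_\emptyset$ in which every query is answered using $h_0$ with $\pi$ deleted. These answers depend on $U$ only through its restriction to

$$V=\operatorname{span}\{a_{z_1},\dots,a_{z_n},\mu-v\}.$$

By (A.2), with probability at least $1-\sigma$, all queries and the output have $\operatorname{dist}(x,V)\le\tau$. Since $P$ vanishes on $V$, they have $\|Px\|\le\tau$.

At such a point, $\pi$ and its gradient vanish. Also $J=0$: this holds by definition in Family I, and because $\psi\le\zeta\tau-\omega<0$ in Family E. By induction over rounds, the real run equals the ideal run on this event. Consequently

$$\mathbb E\,h(A(S_\emptyset);z_*)\le\tau+\sigma.\tag{A.5}$$

**Step 4: an ideal run with triggers.** For the dataset $S_I$, let

$$V_r=\operatorname{span}\{a_{z_1},\dots,a_{z_n},b_1,\dots,b_r\}.$$

Direct calculation shows that the two vectors

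$$q_1=\Delta v+\bar\xi,\qquad q_2=\mu+v-m^{-1/2}\sum_ie_{z_i}$$

are orthogonal to $V_\ell$. Their norms are at most $2$ and $\sqrt{n+2}$.

Consider an ideal run in which round $t$ is answered using $h_1$, with $\Psi_1$ replaced by

$$\max_{r\le\min\{t,\ell\}}\big(\langle b_r,x\rangle-\omega r\big)-\tfrac14.$$

Ties are again broken by the smallest index. For a query, define $B(x)=\{i:\langle e_{z_i},x\rangle\ge\sigma\}$. We claim that each of the following events has probability at least $1-\sigma$ in this run.

- **(a)** Every query of every round $t$ has $\operatorname{dist}(x,V_{\min\{t-1,\ell\}})\le\tau$, and the output has $\operatorname{dist}(x,V_\ell)\le\tau$.
- **(b)** Every query with $|B(x)|\ge m/40$ has $B(x)\cap I\ne\emptyset$.

For (a), fix $I$. The queries of round $t$, and their number, depend only on the coins and the restriction of $U$ to $V_{\min\{t-1,\ell\}}$. The output depends only on the coins and $U|_{V_\ell}$. By (A.2), the expected number of violations is at most $\sigma$.

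For (b), the ideal transcript and all the sets $B(x)$ are functions of the coins and the frame

$$(U\mu,\ Uv,\ U\xi_1,\dots,U\xi_\ell,\ Ue_{z_1},\dots,Ue_{z_n}).$$

These functions do not involve $I$. For every fixed $I$, the frame is uniformly distributed. Hence the sets $B(x)$ are jointly independent of $I$. A fixed set of size at least $m/40$ misses $I$ with probability at most $(1-\rho)^{m/40}\le\sigma/Q$. A union bound proves the claim.

**Step 5: the real run agrees.** Assume (a) and (b), and consider a query of round $t$. We first check that $h_1$ gives the ideal answer.

- In Family I, $|\langle q_1,x\rangle|\le2\tau$ gives $|\langle\xi_1,x\rangle|\le\zeta+2\tau<2\zeta$. Thus $\chi$ is evaluated where it is the identity.
- In Family E, $|\langle\xi_r,x\rangle|\le\tau$ for all $r\ge t$. Since $\omega=3\zeta\tau$, every piece of $\psi$ with $r>t$ is strictly smaller than piece $t$. Moreover, $\psi(x)\ge-\zeta\tau(1+3\ell)\ge-4n^{-6}$.

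It remains to show that the oracle gives the answer of $h_1$.

Suppose $\|Px\|\ge\sigma$. Then $J=1$. In Family I this is immediate, and in Family E it follows from $\pi(x)\ge\sigma^2/32>4n^{-6}$.

Suppose instead that $\|Px\|<\sigma$. We claim that $\Psi_0,\Psi_1\le0$, in which case $h_0$ and $h_1$ give identical answers. If the claim fails, then $\pi\ge0$ and $\psi\le\zeta\sigma\le0.01$ imply $x_\mu-x_v>0.24$. Orthogonality of $q_1$ to $V_\ell$ gives $\Delta|x_v|\le2\tau+\sigma\le2\sigma$, so $|x_v|\le0.02$. Orthogonality of $q_2$ then gives

$$m^{-1/2}\sum_i\langle e_{z_i},x\rangle\ge x_\mu+x_v-\tau\sqrt{n+2}\ge0.19.$$

Indices outside $B(x)$ contribute at most $n\sigma=0.01$ to the sum. By Cauchy–Schwarz, $\sqrt{|B(x)|}\ge0.18\sqrt m$, so $|B(x)|\ge m/40$. By (b), some trigger coordinate is at least $\sigma$. This contradicts $\|Px\|<\sigma$.

By induction over rounds, the real and ideal runs coincide on (a) and (b).

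**Step 6: comparison.** We have $h(w;z_*)=\Delta x_v-\langle q_1,x\rangle$. Steps 4 and 5 give $\mathbb E|\langle q_1,\hat x\rangle|\le2\tau+4\sigma$. Combining this with (A.4), (A.5) and $\sigma\le\Delta/100$,

$$\mathbb E\big[h(A(S_I);z_*)-h(A(S_\emptyset);z_*)\big]\ge0.12\Delta-3\tau-5\sigma\ge\Delta/20.$$

For each $U$ and $I$, the two datasets are joined by $|I|$ single replacements. Stability bounds the left side by $\gamma\,\mathbb E|I|=\gamma n\rho$. Substituting the bound on $\rho$ proves the lemma. □

We now prove Thm. 2.1, starting with the term $s/n$. Take $h(w;z)=zw_1$ for $z\in\{-1,0,1\}$, with its exact oracle. Let each entry of $S$ equal 1 with probability $\beta=2/s$, and 0 otherwise. If $S$ has $k$ nonzero entries, stability implies that the expected optimization errors on $S$ and $-S$ sum to at least $\frac kn(2-k\gamma)$. Taking expectations,

$$2/s\ge2\beta-\gamma(\beta+n\beta^2),\qquad\text{so}\qquad\gamma\ge\frac1{1+2n/s}\ge\frac s{3n}.\tag{A.6}$$

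Next apply Lemma A.2 to Family E, where $\Delta=\min\{1,s/(100\sqrt N)\}$. If $\delta>0$, apply it also to Family I with $\Delta=\zeta=\frac1{10}\min\{1,\sqrt{\delta s}\}$. Both families consist of $\delta$-instances by Lemma A.1. If $\Delta<1/n$ in either case, the conclusion of Lemma A.2 already follows from (A.6). Since $m\ge c\min\{n,s^2\}$, these bounds together give (2.1). □

### A.3 Proof of Thm. 2.2

Put $p=1/s$, $M=\lfloor N/2\rfloor$ and $r=\sqrt{2\delta s+32s^2/N}$. Then $r\le1$ and $r\le6\Gamma$.

**The inner loop.** For a sample $B$, let $K_B=R_B+\frac p2\|\cdot\|^2$, and let $w_B$ be its minimizer on $W$. Starting from $w_1=0$, run

$$w_{t+1}=P_W\Big(w_t-\frac2{p(t+1)}(G_t+pw_t)\Big),\qquad t=1,\dots,M,$$

where $P_W$ is the projection onto $W$. Here $G_t$ is either the oracle vector at a uniformly chosen example of $B$, or the average of these vectors over $B$. Definition 2.1 gives

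$$\mathbb E\langle G_t+pw_t,w_t-w_B\rangle\ge\mathbb E\Big[K_B(w_t)-K_B(w_B)+\frac p2\|w_t-w_B\|^2\Big]-\delta.$$

Let $d_t=\mathbb E\|w_t-w_B\|^2$. Expanding the squared distance and using $\|G_t+pw_t\|\le2$, we get

$$\mathbb EK_B(w_t)-K_B(w_B)-\delta\le\frac{p(t-1)}4d_t-\frac{p(t+1)}4d_{t+1}+\frac4{p(t+1)}.$$

Multiply by $t$ and sum, as in [12]. The average $\bar w$ of $w_1,\dots,w_M$, with weights proportional to $t$, satisfies

$$\mathbb EK_B(\bar w)-K_B(w_B)\le\delta+\frac{16s}N,\qquad\mathbb E\|\bar w-w_B\|^2\le r^2.\tag{A.7}$$

The second inequality follows from strong convexity. With full averages, both inequalities hold surely.

**Case $s^2\ge n$.** Take $B=S$, use one random example per step, and output $\bar w$. By (A.7), the expected optimization error is at most $p/2+\delta+16s/N\le1/s$. By Fact C.1, the expected distance between the outputs on neighboring datasets is at most $2r+2s/n$.

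**Case $s^2<n$.** Let $k=\lceil16s^2\rceil\le N/2$. Form $B$ from $k$ independent uniform indices, and compute $\bar w$ with full averages. This takes at most $n$ distinct queries per round.

Starting at $\bar w$, run $k$ steps of the method of Fact C.2 on $W\cap\{w:\|w-\bar w\|\le r\}$, using fresh uniform indices from $[n]$. This set contains $w_B$. Apply Fact C.1 with the uniform distribution on $S$, and then Fact C.2. The expected optimization error is at most

$$\frac1{2s}+\frac{2s}k+\frac r{\sqrt k}+\delta\le\frac1s.$$

Couple the runs on neighboring datasets by using the same indices. They coincide unless the changed index is drawn, which has probability at most $2k/n$. Each output is within $2r$ of its own point $w_B$. The changed index occurs in $B$ an expected $k/n$ times, so Fact C.1 bounds the expected distance between the two points $w_B$ by $2s/n$. The expected distance between the outputs is therefore at most $2s/n+8rk/n$.

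Since the losses are 1-Lipschitz, both cases give (2.2). □

### A.4 Proof of Thm. 2.3

For every $B\subseteq[n]$ of size $n-k-1$, run $N$ full-batch steps of the method of Fact C.2 on $f_B=\frac1n\sum_{i\in B}h(\cdot;z_i)$, starting at 0. These runs proceed in parallel and use at most $n^{k+2}N$ queries. Each output $y_B$ depends only on the examples indexed by $B$. Since $R_S-f_B$ is $(k+1)/n$-Lipschitz,

$$R_S(y_B)-\min_WR_S\le\frac1{\sqrt N}+\delta+\frac{2(k+1)}n\le\frac1s.\tag{A.8}$$

For $|B|\ge n-k-1$, let $C_B$ be the convex hull of the points $y_{B'}$ with $B'\subseteq B$. For $u\in\mathbb R^d$, define the Moreau envelope

$$\phi_B(u)=\min_{y\in C_B}\big\{\|u-y\|^2+\|y\|^2\big\}=\tfrac12\|u\|^2+2\operatorname{dist}(u/2,C_B)^2.$$

For $0\le j\le k+1$, let $F_j=\max_{|B|=n-j}\phi_B$. This function is 1-strongly convex. Denote its minimizer by $u_j$ and its minimum by $\nu_j$, so that $0\le\nu_j\le F_j(0)\le2$. The algorithm outputs $\frac1k\sum_{j=1}^ku_j$.

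**Accuracy.** We have $\nabla\phi_B(u)=2(u-P_{C_B}(u/2))$. At $u_j$, some convex combination of these gradients vanishes. Hence $u_j\in C_{[n]}$. By (A.8) and convexity, the output has optimization error at most $1/s$.

**Stability.** Use primes for a dataset that differs at index $i$. Let $j\le k$ and $|B|=n-j$, and choose $B^-\subseteq B\setminus\{i\}$ of size $n-j-1$. Then $\phi_B\le\phi_{B^-}=\phi'_{B^-}$. It follows that $F_j\le F'_{j+1}$ and, by symmetry, $F'_j\le F_{j+1}$. For $1\le j\le k$, strong convexity gives

$$\tfrac12\|u'_j-u_{j+1}\|^2\le F'_j(u_{j+1})-\nu'_j\le\nu_{j+1}-\nu_{j-1}.$$

Thus $\sum_{j=1}^k\|u'_j-u_{j+1}\|^2\le8$. The distance between the two outputs is at most

$$\frac1k\sum_{j=1}^k\|u'_j-u_{j+1}\|+\frac{\|u_{k+1}-u_1\|}k\le\sqrt{\frac8k}+\frac2k\le\frac5{\sqrt k}.\qquad\square$$

### A.5 Proof of Thm. 3.1

Use Family I with $\zeta=c_0L_z\epsilon s$, where $c_0\le1/10$ is a small universal constant. Identify the examples with real numbers at mutual distance at least $2\epsilon+2/L_z$.

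Fix two smooth functions on $[-1,1]$:

- $\lambda$ takes values in $[0,1]$, equals 0 for $t\le-1/8$, equals 1 for $t\ge1/8$, and has $\lambda'(0)=0$.
- $\vartheta$ takes values in $[0,1/2]$, is supported in $[-1/8,1/8]$, and has $\vartheta'(0)>0$.

For $|t|\le1$ and $z\ne z_*$, define

$$g(w;z+\epsilon t)=(1-\lambda(t))h_0(w;z)+\lambda(t)h_1(w;z)+\kappa\zeta^2\Big[\vartheta(t)\big(\|Px\|^2-\tau^2\big)-(1-t^2)\Big].$$

Around $z_*$, let $g$ equal $h(w;z_*)$. The bracket is nonpositive and vanishes at $t=\pm1$. Hence the adversarial loss of $g$ is the function $h$ in (A.1).

The function $g$ is convex in $w$. Its gradient has norm at most $\kappa(3+\sqrt m+\zeta+\zeta^2)\le1$ and is $C\kappa$-Lipschitz. This proves property 1.

The bounds on $\varphi'$ and $\chi$ give

$$\|\nabla h_1-\nabla h_0\|\le\kappa\big(200\sqrt2\,\zeta^2+\zeta\big)\le30\kappa\zeta.$$

Hence $\nabla_wg$ is $C\zeta/(s\epsilon)$-Lipschitz in the input on each interval. This is at most $L_z$ when $c_0$ is small enough. Between different intervals, the bound follows from their spacing. This proves property 2.

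At $t=0$, the derivative $\partial_tg$ has the sign of $\|Px\|^2-\tau^2$. For $|t|\ge1/4$, it has the sign of $t$. PGD therefore ends at $t=1$ if $J(x)=1$, and at $t=-1$ otherwise. So the PGD oracle is exactly the oracle of Family I. Its error is at most $80\zeta^2/s\le(L_z\epsilon)^2s$, which proves property 3.

The linear losses used for (A.6) also belong to the class, if we space the examples as above and take $g$ constant on each interval. The theorem follows from (A.6) together with Lemma A.2 when $\zeta\ge1/n$, and from (A.6) alone otherwise. □

## B Related Work

**Stability of Adversarial Training.** The floor was identified in [22, 19], whose lower bounds concern SGDmax itself. The upper bound of [19, Cor. 5.1] allows suboptimal attacks. The full version [21] of [20] bounds stability in terms of the inner solver's distance to the proximal point, and obtains the optimal rate in $O(n^2)$ iterations. For $s\ge\sqrt n$, Thm. 2.2 follows that approach. Its final stage for $s<\sqrt n$ is a localization step in the spirit of [10].

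**Computational Cost of Stability.** Chen, Jin and Yu [7] study the trade-off between stability and convergence, and (A.6) is an elementary bound of that type. Attia and Koren [3] construct efficient stable methods for smooth losses. Bassily et al. [5] give tight stability bounds for nonsmooth SGD, and propose studying oracle complexity under stability or privacy constraints. Amir et al. [2] show that full-batch methods need $\Omega(\varepsilon^{-4})$ iterations for excess risk $\varepsilon$ in high dimension. Our model allows arbitrary queries to individual examples, with many queries in each round. We know of no earlier superpolynomial query lower bound for uniformly stable convex optimization.

**Inexact Oracles.** Ahn et al. [1] study how far two runs can diverge when they receive different oracle errors. In our setting both runs use the same deterministic oracle, so any divergence has to originate in the changed examples.

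**Techniques.** The chain of affine pieces in Family E and its random embedding are standard in parallel lower bounds [16, 8]. Letting an oracle read information about the sample from the query point appears in [14]. The difficulty of avoiding a few hidden records with subexponentially many large subsets also underlies lower bounds for black-box privacy [13, 18]. There, the black box is a function of a subset of the data. Our construction produces this obstacle for arbitrary vector queries to a convex loss. The interleaved deletion levels in Thm. 2.3 adapt the shifted inverse idea of [9, 13] to vector outputs.

## C Preliminaries: Stability and Standard Facts

For $S=(z_1,\dots,z_n)$, let $R_S(w)=\frac1n\sum_ih(w;z_i)$. As in [20], the optimization gap of an algorithm $A$ under a distribution $\mathcal D$ is

$$\mathcal E_{opt}=\mathbb E_{S\sim\mathcal D^n,A}\big[R_S(A(S))-\min_WR_S\big].$$

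The algorithm is *$\gamma$-uniformly stable* if, whenever $S$ and $S'$ differ in one example,

$$\sup_z\mathbb E_A\big[h(A(S);z)-h(A(S');z)\big]\le\gamma.$$

This bounds the expected generalization gap by $\gamma$ [11]. Our lower bounds hold for this definition. Our upper bounds control the stronger quantity $\mathbb E\|A(S)-A(S')\|$.

**Fact C.1** ([6]; see also [20, Lemma A.1]). For a sample $B$ of size $k$, the minimizer of $R_B+\frac p2\|\cdot\|^2$ on $W$ moves by at most $2/(pk)$ when one example is replaced. If $B$ is i.i.d., its expected excess population risk is consequently at most $p/2+2/(pk)$.

**Fact C.2.** Let $f$ be convex on a closed convex set containing $u$ and $w_1$, with $\|u-w_1\|\le r$. Run $k$ projected steps of size $r/\sqrt k$ along directions $-G_t$. Suppose $\|G_t\|\le1$ and, conditionally on the past, $\mathbb E\langle G_t,w_t-u\rangle\ge f(w_t)-f(u)-\delta$. Then the average $\bar w$ of $w_1,\dots,w_k$ satisfies $\mathbb Ef(\bar w)-f(u)\le r/\sqrt k+\delta$. This is the usual subgradient bound, obtained by telescoping $\|w_t-u\|^2$.

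**Fact C.3** ([4, Lemma 2.2]). If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|w\|\le1$, then $\Pr\{|\langle u,w\rangle|>t\}\le2e^{-kt^2/2}$ for all $t\ge0$.
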